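# Learning and Computation of Φ-Equilibria in Exponential Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Anagnostides, Tewolde, Berker, Farina, Conitzer, and Sandholm showed that Φ-equilibria can be learned and computed efficiently when the deviations come from a feature map of polynomial dimension. They proposed this dimension as the frontier of tractability. We determine how much larger it can be. On the hypercube, where all swap deviations together have dimension $d2^d$, we prove two results.

- For every constant $\delta>0$, some feature map yields deviations of dimension at least $(1-\delta)d2^d$ whose $\epsilon$-equilibria can be computed in $\mathrm{poly}(n,d,\log(1/\epsilon))$ time in $n$-player multilinear games, and learned in $\mathrm{poly}(d,1/\epsilon)$ rounds. Quasi-polynomial resources reach $\delta=2^{-\mathrm{polylog}(d)}$.
- For smaller $\delta$, *no* feature map of that dimension can be learned in quasi-polynomially many rounds.

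We also give polytopes with more than $2^d$ vertices on which correlated equilibria, with no restriction on deviations, can be computed in polynomial time, and on which swap regret can be minimized in polynomially many rounds. The main tool is a partial expected fixed point, which balances all but a few coordinates. Together with the Sauer–Shelah lemma, it shows that any one deviation can be answered by a short list of strategies.

## 1 Introduction

How many incentive constraints can an efficient algorithm satisfy? When each player has polynomially many pure strategies, it can satisfy all of them: correlated equilibria can be computed in polynomial time [2], and swap regret can be minimized efficiently [3]. With exponentially many pure strategies, minimizing swap regret can take exponentially many rounds [4, 5]. Computing a correlated equilibrium of prescribed polynomial support is then PPAD-hard [6].

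The usual response is to restrict the set $\Phi$ of deviations. Following work on linear deviations [7, 8], Zhang et al. [1] considered the set $\Phi^m$ of all self-maps of the strategy set of the form $x\mapsto Km(x)+c$, for a feature map $m$. Under a conditioning assumption, they gave algorithms for learning and for high-precision computation whose cost is polynomial in the dimension $k$ of $\Phi^m$. They also exhibited one $k$-dimensional set that needs $k^{\Omega(1)}$ rounds. On this basis they argued that dimension captures learnability and that their results admit no significant extension.

A hard example in each dimension does not settle whether *every* feature map of large dimension is hard. We ask at which dimension hardness becomes unavoidable.

### 1.1 Our results: the largest tractable dimension

We begin with the hypercube $[-1,1]^d$, the strategy set of a Bayesian player with $d$ types and two actions. As in [1, Remark 3.2], deviations are defined on pure strategies, that is, on vertices. The set of all deviations has dimension $d2^d$.

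**Theorem 1.1 (Almost full dimension is tractable).** *Let $2^{-d}\le\delta\le1/2$. There is a feature map $m$ on the hypercube such that $\Phi^m$ contains all affine endomorphisms and has dimension at least $(1-\delta)d2^d$, and such that the following hold with $\Lambda=d^{O(\min\{1/\delta,\ \log(d/\delta)\})}$.*

- *An $\epsilon$-approximate $\Phi^m$-equilibrium of any $n$-player multilinear game on hypercubes can be computed in time $\Lambda\cdot\mathrm{poly}(n,\log(1/\epsilon))$.*
- *An online algorithm has average $\Phi^m$-regret at most $\epsilon$ after $\Lambda/\epsilon^4$ rounds, and runs in time $\Lambda\cdot\mathrm{poly}(1/\epsilon)$.*

*Any $k$-dimensional set of deviations covered by [1] can be added at the cost of a factor $\mathrm{poly}(k)$.*

Thus 99% of the dimensions of swap regret can be handled in polynomial time, on top of the guarantees of [1]. Our second result is a converse that holds for every feature map.

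**Theorem 1.2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $2^{-d}\le\delta\le1/2$, and let $m$ be any feature map on the hypercube such that $\Phi^m$ contains the identity and has dimension at least $(1-\delta)d2^d$. For every integer $L$ with $2\le L\le c\log^{1/6}(1/\delta)$ and every $T\le2^L$, an oblivious adversary forces expected average $\Phi^m$-regret at least $c/L^4$ after $T$ rounds.*

Consequently, a set $\Phi^m$ of dimension at least $(1-\delta)d2^d$ that is learnable in quasi-polynomially many rounds exists **if and only if** $\log(1/\delta)\le\mathrm{polylog}(d)$.

The method also applies to unrestricted deviations. For an integer $2\le q\le d-1$, let
$$\mathcal X_q=\operatorname{conv}\big(\{\pm e_1,\dots,\pm e_d\}\cup\{\pm1/q\}^d\big).$$
This is the unit ball of the norm that sums the $q$ largest absolute values. Each of its $2^d+2d$ vertices is the unique best response to some utility vector in $[-1,1]^d$, with margin at least $1/d$.

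**Theorem 1.3 (Correlated equilibria with exponentially many pure strategies).** *In $n$-player multilinear games on $\mathcal X_q$, an $\epsilon$-correlated equilibrium can be computed in time $d^{O(d-q)}\mathrm{poly}(n,\log(1/\epsilon))$. Average swap regret $\epsilon$ on $\mathcal X_q$ is attainable in $d^{O(d-q)}/\epsilon^4$ rounds. When $d-q$ exceeds an absolute constant, $\exp(\Omega((d-q)^{1/6}))$ rounds are necessary for some $\epsilon\ge1/\mathrm{poly}(d)$.*

A single parameter underlies these bounds. Given a set $I$ of vertices, let $\Phi^{m,I}$ allow arbitrary behavior on $I$ and feature-based behavior elsewhere. Let $r$ be the largest dimension of a face whose vertices all lie in $I$. The cost is governed by $r$, however large $I$ is.

| Strategy set and deviations | Overhead in learning and computation | Rounds needed at $\epsilon=1/\mathrm{poly}(d)$ |
|---|---|---|
| Hypercube, dimension at least $(1-\delta)d2^d$ | $d^{O(\min\{1/\delta,\log(d/\delta)\})}$, for some $m$ | $\exp(\Omega(\log^{1/6}(1/\delta)))$, for every $m$ |
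| Hypercube, $\Phi^{m,I}$ for every $I$ | $d^{O(r+1)}$ | $\exp(\Omega(r^{1/6}))$ |
| $\mathcal X_q$, all deviations | $d^{O(d-q)}$ | $\exp(\Omega((d-q)^{1/6}))$ |

### 1.2 Technical approach

**Partial expected fixed points.** Let $I$ be the vertices of odd parity in the hypercube. A learner cannot avoid $I$, since any odd vertex may be the unique best response in every round. Nor can it learn a deviation at each odd vertex, as the template of Gordon et al. [9] would require.

Fix a deviation on the even vertices and a coordinate $j$. Every utility vector that vanishes at $j$ has an even best response. Using only even vertices, we can therefore find a distribution whose expected displacement vanishes in all coordinates but $j$. The remaining displacement has a sign, and this distribution is safe against all utility vectors with the opposite sign at $j$.

Doing this for each $j$ leaves only one orthant of utility vectors uncovered. So at most *one* odd vertex is needed to answer the given deviation. For general $I$, we obtain a forbidden sign pattern on every $r+1$ coordinates, and at most $(d+1)^r$ orthants survive.

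**Two levels.** An outer algorithm searches over the low-dimensional part of the deviation. For each of its proposals, an inner algorithm removes all swap regret from the few vertices that this proposal requires. Swap regret is subadditive, so the outer algorithm never has to remember these vertices.

**Lower bounds.** We show that every function space of small codimension interpolates all bounded functions on some large face, with no loss in norm. The adversary confines the learner to that face and forces swap regret there.

### 1.3 Further related work

Anagnostides et al. [10] improved the regret bounds of [1] for polynomial dimension, and Farina and Perdomo [11] reduced Φ-regret to multicalibration. Gradient descent controls certain infinite-dimensional classes, namely proximal and exact-form deviations [12, 13]. These classes do not contain all linear maps, and the known algorithms for them take time polynomial in $1/\epsilon$. The swap regret algorithms of [14, 15] allow exponentially many vertices but are exponential in $1/\epsilon$. We know of no earlier algorithm for general multilinear games that is polynomial in $d$ and $\log(1/\epsilon)$ when every player has deviations of superpolynomial dimension.

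Expected fixed points were introduced in [16], and we compute partial ones by the method of [1]. The orthants met by a convex set were studied by Lawrence [17], and forbidden patterns appear in the work of Floyd and Warmuth [18]. Sparse sets meeting all subcubes are a classical topic [19, 20]. The distance penalty in Lemma 4.5 follows Cutkosky and Orabona [21]. The adversary in Lemma 7.1 adapts the tree constructions of [4, 14, 15] to the hypercube.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and set $\operatorname{sign}(0)=1$. Throughout, $\mathcal X\subseteq[-1,1]^d$ is a polytope with vertex set $\mathcal V$, and $d\ge2$. A *best response* to $y$ is a vertex maximizing $\langle y,\cdot\rangle$. A *deviation* is a map $\phi:\mathcal V\to\mathcal X$. The dimension of a set of deviations is that of its linear span.

### 2.1 Online learning and games

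In round $t$, the learner chooses a distribution $\mu_t$ on $\mathcal V$ and then observes $u_t\in[-1,1]^d$. Its $\Phi$-regret is
$$\sup_{\phi\in\Phi}\sum_{t=1}^T\big\langle u_t,\ \mathbb E_{x\sim\mu_t}[\phi(x)-x]\big\rangle .$$
When $\Phi$ consists of all deviations, this is swap regret. Our algorithms play only vertices, so their guarantees hold however deviations are extended to $\mathcal X$. On the hypercube, the model is equivalent to allowing interior points and extending deviations multilinearly.

We use the standard bound for online gradient ascent [22]. On a convex domain of diameter $D$, with affine rewards whose gradients have norm at most $G$, its external regret after $T$ rounds is at most $DG\sqrt T$.

In a multilinear game, every utility is affine in each player's strategy. As in [1], we have an oracle for the gradient $g_i(x_{-i})$ of player $i$, which we scale to lie in $[-1,1]^d$. A distribution $\mu$ over profiles is an *$\epsilon$-approximate $\Phi$-equilibrium* if
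$$\mathbb E_\mu\langle g_i(x_{-i}),\phi_i(x_i)-x_i\rangle\le\epsilon\qquad\text{for all } i \text{ and all }\phi_i\in\Phi_i.$$
As in [1], the output is a mixture of product distributions with explicit supports, and we suppress the routine rounding in the ellipsoid method.

### 2.2 Ellipsoid against hope

We use ellipsoid against hope [2, 7] in the following form. Appendix A recalls the proof.

**Lemma 2.1.** *Let $\mathcal Y\subseteq[-R_0,R_0]^M$ be a convex set that has a separation oracle and contains a ball of radius $r_0$, and let $\eta>0$. Suppose that, given $y\in\mathcal Y$, an oracle returns an affine function $\ell$ with $\|\nabla\ell\|\le B$ and $\ell(y)\le\eta$. Then, with time and oracle calls polynomial in $M$ and $\log(2+R_0/r_0+BR_0/\eta)$, one can find a convex combination of the returned functions that is at most $2\eta$ on all of $\mathcal Y$.*

## 3 Sets of deviations with exponential dimension

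We treat the hypercube and $\mathcal X_q$ together. A *capped cube* is a polytope $\mathcal X\subseteq[-1,1]^d$ with vertex set $\mathcal V=Q\cup P$, where $Q=\{\pm\rho\}^d$ for some $1/d\le\rho\le1$, and $P$ is an explicit list of $\mathrm{poly}(d)$ further points.

The points of $\mathcal X$ are the sums $z+\sum_{p\in P}\lambda_pp$, where $(\lambda_0,(\lambda_p)_p)$ is a probability vector and $\|z\|_\infty\le\rho\lambda_0$. Separation and projection therefore reduce to linear or convex quadratic programs of polynomial size.

Fix a nonempty set $I\subseteq Q$, given by a membership oracle, and put $Z=\mathcal V\setminus I$. Let $r(I)$ be the largest dimension of a face of $\mathcal X$ whose vertices all lie in $I$. The algorithms are given an upper bound $r\le d$ on $r(I)$.

**Definition 3.1.** Let $m:\mathcal V\to\mathbb R^{k'}$ satisfy $\|m(x)\|_1\le R$, and put $k=dk'$ and $\mathcal K=[-R,R]^{d\times k'}$. The set $\Phi^{m,I}$ consists of all deviations $\phi$ for which some $K\in\mathcal K$ satisfies
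$$\phi(x)=Km(x)\qquad\text{for all }x\in Z.$$
We call $K$ a *matrix of* $\phi$. We assume that $R\le\mathrm{poly}(k)$, that $m$ is computable in $\mathrm{poly}(k)$ time, and that $\Phi^{m,I}$ contains the identity and all constant maps.

By [1, Lemma 3.3], the classes considered there have polynomially bounded coefficients. After a constant feature is appended, each of them is thus contained in such a set $\Phi^{m,I}$, for every $I$.

The algorithms use the bound on $r(I)$ only through the next lemma.

**Lemma 3.2.** *If $y$ has at least $r+1$ zero coordinates, a best response to $y$ that lies in $Z$ can be found in time $2^{r}\mathrm{poly}(d)$.*

*Proof.* If a point of $P$ is a best response, return it. Otherwise the optimal face of $\mathcal X$ is the optimal face of $\operatorname{conv}Q$. Choose $r+1$ zero coordinates of $y$, and fix every other coordinate $j$ to $\rho\operatorname{sign}(y_j)$. The $2^{r+1}$ completions are best responses, and they are the vertices of an $(r+1)$-dimensional face of $\mathcal X$. So one of them lies outside $I$. ∎

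We now give the two examples needed for our main theorems.

**Proposition 3.3.** *On $\mathcal X_q$, the set of all deviations equals some $\Phi^{m,I}$ with $k=2d^2$ and $r(I)=d-q-1$.*

*Proof.* Take $I=Q$ and $R=1$, and let the features be the indicators of the $2d$ points $\pm e_j$. Then every deviation has a matrix.

The face exposed by $y$ contains no point $\pm e_j$ exactly when $\|y\|_1>q\|y\|_\infty$. In that case $y$ has at least $q+1$ nonzero coordinates, and the dimension of the face is the number of zero coordinates of $y$. Hence $r(I)\le d-q-1$. The indicator vector of $q+1$ coordinates gives equality. ∎

**Proposition 3.4.** *Let $\mathcal X$ be the hypercube, $m_0(x)=(1,x)$, $R=d+1$, and $2^{-d}\le\delta\le1/2$. There are an integer $r=O(\min\{1/\delta,\log(d/\delta)\})$ and a set $I$ such that:*

1. *$|I|\ge(1-\delta)2^d$ and $r(I)\le r$, and membership in $I$ can be tested in time $d^{O(r+1)}$;*
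2. *$\Phi^{m_0,I}=\Phi^m$, where $m$ consists of $m_0$ and the indicators of all points of $I$.*

*In particular, $\Phi^m$ has dimension at least $(1-\delta)d2^d$.*

*Proof.* We give two constructions of a set $Z$ that meets every $(r+1)$-dimensional face, and use the one with smaller $r$. If that construction has $r+1>d/4$, we instead take $I=\mathcal V$ and $r=d$, for which all claims are immediate.

For the first construction, let $\kappa=\lceil1/\delta\rceil$ and $r=\kappa-2$. Classify the vertices by their number of positive coordinates modulo $\kappa$, and let $Z$ be a smallest class. A face of dimension $\kappa-1$ realizes $\kappa$ consecutive counts, so it meets $Z$.

For the second, let $r+1=\lceil\log_2(8d/\delta)\rceil$, and choose an integer $b$ with $\delta/4<2^{-b}\le\delta/2$. Identify $\mathcal V$ with the field of order $2^d$, and draw a uniform polynomial $h$ of degree less than $2^{r+1}$. Let $Z$ be the set of $x$ for which the first $b$ bits of $h(x)$ vanish.

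The values of $h$ on an $(r+1)$-face are independent and uniform. So $Z$ misses that face with probability at most $\exp(-2^{r+1-b})\le e^{-2d}$. There are at most $3^d$ faces, and $3^de^{-2d}<1/4$. By Markov's inequality, $|Z|>\delta2^d$ with probability at most $1/2$. Hence a suitable $h$ exists, and we fix it as the description of $I$.

For item 2, it suffices to show that an affine function $a_0+\langle a,x\rangle$ with absolute value at most $1$ on $Z$ has all coefficients in $[-2,2]$. We may assume $a_0\ge0$. Let $J$ index the $r+1\le d/4$ smallest values of $|a_j|$. Some $x\in Z$ agrees with $\operatorname{sign}(a)$ outside $J$, and therefore
$$1\ge a_0+\|a\|_1-2\|a_J\|_1\ge a_0+\|a\|_1/2.\qquad∎$$

## 4 Partial expected fixed points and menus

This section constructs, for any deviation on $Z$, a short list of strategies that contains a safe answer to every utility vector.

**Definition 4.1 (Menu).** Let $\phi_0:Z\to\mathcal X$ and $\eta>0$. An *$\eta$-menu for $\phi_0$* is a finite list of items $\alpha$. Each item has a distribution $\nu_\alpha$ on $\mathcal V$ and a set of displacements $\mathcal D_\alpha$, and is of one of two kinds.

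- A *pure item* is the point mass at a vertex $a$, with $\mathcal D_\alpha=\mathcal X-a$.
- A *lottery* is supported on $Z$, and $\mathcal D_\alpha$ is the segment from $0$ to $\mathbb E_{\nu_\alpha}[\phi_0(x)-x]$.

We require that, for every $y\in[-1,1]^d$, some item satisfies $\max_{w\in\mathcal D_\alpha}\langle y,w\rangle\le\eta$.

The size of our menus is controlled by a classical fact.

**Lemma 4.2 (Sauer–Shelah [23]).** *If $A\subseteq\{\pm1\}^d$ omits at least one sign pattern on every set of $r+1$ coordinates, then $|A|\le\sum_{i\le r}\binom di\le(d+1)^r$.*

**Theorem 4.3.** *Given oracle access to $\phi_0:Z\to\mathcal X$, an $\eta$-menu with $d^{O(r+1)}$ items can be computed in time $d^{O(r+1)}\mathrm{poly}(\log(1/\eta))$.*

*Proof.* For every $J\subseteq[d]$ of size $r+1$, we first compute a *partial expected fixed point*. This is a distribution $\nu_J$ on $Z$ whose displacement $v^J=\mathbb E_{\nu_J}[\phi_0(x)-x]$ satisfies
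$$\sum_{j\notin J}|v^J_j|\le\eta.\tag{1}$$

If $J=[d]$, any point of $Z$ will do. Otherwise, apply Lemma 2.1 with accuracy $\eta/2$ to $\mathcal Y=[-1,1]^{[d]\setminus J}$, padding its vectors with zeros on $J$. Given $y\in\mathcal Y$, Lemma 3.2 supplies a best response $x\in Z$. Return $\ell(y')=\langle y',\phi_0(x)-x\rangle$. We have $\ell(y)\le0$ because $\phi_0(x)\in\mathcal X$. The resulting convex combination defines $\nu_J$, and maximizing it over $\mathcal Y$ gives (1).

Next, let $\sigma^J=(-\operatorname{sign}(v^J_j))_{j\in J}$, and define
$$A=\{s\in\{\pm1\}^d:\ s_J\ne\sigma^J\text{ for every }J\text{ of size }r+1\}.$$
To enumerate $A$, let $A_j$ be the set of strings of length $j$ that avoid $\sigma^J$ for every $J\subseteq[j]$. Lemma 4.2 gives $|A_j|\le(d+1)^r$. We obtain $A_j$ by testing both extensions of each member of $A_{j-1}$, so $A=A_d$ is found in time $d^{O(r+1)}$.

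The menu consists of the lotteries $\nu_J$ and the pure items at $\rho A\cup P$. To check the requirement, take $y\in[-1,1]^d$ and put $s=\operatorname{sign}(y)$.

Suppose $s\in A$. Either $\rho s$ or a point of $P$ is a best response to $y$, and the corresponding pure item has $\max_w\langle y,w\rangle=0$.

Suppose $s\notin A$. Then $s_J=\sigma^J$ for some $J$, so $y_jv^J_j\le0$ for all $j\in J$. With (1), this gives $\langle y,v^J\rangle\le\eta$. ∎

Two properties make menus useful. The first is that any choice of displacements can be balanced.

**Lemma 4.4.** *Given an $\eta$-menu and points $w_\alpha\in\mathcal D_\alpha$, a linear program finds a distribution $p$ on the items with $\|\sum_\alpha p_\alpha w_\alpha\|_1\le\eta$.*

*Proof.* By the minimax theorem,
$$\min_p\Big\|\sum_\alpha p_\alpha w_\alpha\Big\|_1=\max_{y\in[-1,1]^d}\min_\alpha\langle y,w_\alpha\rangle\le\eta.\qquad∎$$

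The second is that play on a menu can be summarized by one affine function of $k$ variables. For $K_0\in\mathcal K$, let $\phi_0(x)$ be a point of $\mathcal X$ nearest to $K_0m(x)$ in $\ell_\infty$, with a fixed rule for ties. By a *menu for $K_0$* we mean a menu for this $\phi_0$.

Suppose that item $\alpha$ has accumulated the utility vector $G_\alpha\in\mathbb R^d$. Define
$$\operatorname{gain}(\phi)=\sum_\alpha\big\langle G_\alpha,\mathbb E_{\nu_\alpha}[\phi(x)-x]\big\rangle,\qquad \Gamma=\sum_\alpha\max_{w\in\mathcal D_\alpha}\langle G_\alpha,w\rangle.$$
We call $\Gamma$ the *menu regret*. Each of its terms is nonnegative, since $0\in\mathcal D_\alpha$.

**Lemma 4.5.** *From a menu for $K_0$ and the vectors $G_\alpha$, one can compute in polynomial time an affine function $\ell$ on $\mathcal K$ such that:*

1. *$\ell(K_0)\le\Gamma$;*
2. *$\operatorname{gain}(\phi)\le\ell(K)+\Gamma$ for every $\phi\in\Phi^{m,I}$ with matrix $K$;*
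3. *$\|\nabla\ell\|\le2R\sum_\alpha\|G_\alpha\|_1$.*

*Proof.* Consider the concave function
$$\Psi(K)=\sum_\alpha\mathbb E_{x\sim\nu_\alpha}\Big[\mathbf 1\{x\in Z\}\Big(\langle G_\alpha,Km(x)-x\rangle-\|G_\alpha\|_1\operatorname{dist}_\infty(Km(x),\mathcal X)\Big)\Big].$$
Let $\ell\ge\Psi$ be a supporting affine function at $K_0$. It is computable by linear programming. Subgradients of $\operatorname{dist}_\infty(\cdot,\mathcal X)$ have $\ell_1$ norm at most $1$, which gives item 3.

By Hölder's inequality,
$$\ell(K_0)=\Psi(K_0)\le\sum_\alpha\mathbb E_{\nu_\alpha}\big[\mathbf 1\{x\in Z\}\langle G_\alpha,\phi_0(x)-x\rangle\big].$$
Each summand has the form $\langle G_\alpha,w\rangle$ with $w\in\mathcal D_\alpha$. This proves item 1.

If $K$ is a matrix of $\phi$, all distance terms vanish at $K$. Hence $\operatorname{gain}(\phi)-\Psi(K)$ is the sum of $\langle G_\alpha,\phi(a)-a\rangle$ over the pure items with $a\in I$. This sum is at most $\Gamma$, which proves item 2. ∎

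The lemma applies to every $K_0$ in the box $\mathcal K$, whether or not it defines a feasible deviation. We therefore never need to separate over feasible deviations.

## 5 A polynomial-time algorithm for $\Phi^{m,I}$-equilibria

Let each player $i$ have a capped cube and a set $\Phi^{m_i,I_i}$, with parameters bounded by $d$, $k$, and $r$.

**Theorem 5.1.** *An $\epsilon$-approximate equilibrium for these deviations can be computed in time $d^{O(r+1)}\mathrm{poly}(n,k,\log(1/\epsilon))$.*

*Proof.* Put $\eta=\epsilon/(6n)$. We use Lemma 2.1 at two levels.

*Inner level.* Fix one matrix for each player, and compute an $\eta$-menu for each matrix by Theorem 4.3. Let $\mathcal Y$ be the product of the sets $\mathcal D_{i,\alpha}$ over all players and items. We parameterize each segment by $[0,1]$, so that $\mathcal Y$ contains a ball of radius $1/(2d)$.

Given $w\in\mathcal Y$, let $p_i$ balance the displacements of player $i$ as in Lemma 4.4. Form the product distribution with marginals $\sum_\alpha p_{i,\alpha}\nu_{i,\alpha}$. Let $\bar g_i$ be the expected gradient of player $i$ under it. By multilinearity, $\bar g_i$ is obtained by one oracle call at the mean strategies. Return the affine function
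$$w'\longmapsto\sum_i\Big\langle\bar g_i,\sum_\alpha p_{i,\alpha}w'_{i,\alpha}\Big\rangle .$$
Its value at $w$ is at most $n\eta$.

Lemma 2.1 yields weights $\lambda_h$ on the responses $h$. Let $\mu$ be the corresponding mixture of product distributions, and put
$$G_{i,\alpha}=\sum_h\lambda_h\,p^h_{i,\alpha}\,\bar g^h_i .$$
The guarantee of Lemma 2.1 says exactly that the menu regrets satisfy $\sum_i\Gamma_i\le2n\eta$. By independence within each product distribution, the benefit to player $i$ of a deviation $\phi_i$ under $\mu$ is $\operatorname{gain}_i(\phi_i)$. Also, $\sum_\alpha\|G_{i,\alpha}\|_1\le d$.

Add the functions that Lemma 4.5 gives for the $n$ players. The result is an affine function $\ell$ on $\prod_i\mathcal K_i$ with polynomially bounded gradient. It is at most $2n\eta$ at the fixed matrices. For all deviations $\phi_i$ with matrices $K_i$, it satisfies
$$\sum_i\operatorname{gain}_i(\phi_i)\le\ell(K_1,\dots,K_n)+2n\eta.\tag{2}$$

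*Outer level.* Apply Lemma 2.1 to $\prod_i\mathcal K_i$, with accuracy $2n\eta$ and with the inner level as its oracle. We obtain a convex combination of the functions $\ell$ that is at most $4n\eta$ everywhere. Output the same combination of the distributions $\mu$.

By (2), the players' total benefit from any choice of deviations is at most $6n\eta=\epsilon$. Giving the identity to all but one player proves the equilibrium condition.

The outer level makes $\mathrm{poly}(n,k,\log(1/\epsilon))$ calls, and each inner problem has dimension $nd^{O(r+1)}$. This gives the stated running time. ∎

## 6 An efficient online algorithm for minimizing $\Phi^{m,I}$-regret

The online algorithm has the same two levels, with gradient ascent at each. Let $S=d^{O(r+1)}$ bound the size of the menus in Theorem 4.3.

**Algorithm 1.** Divide time into $N$ blocks of $\tau$ rounds. Maintain an outer instance of online gradient ascent on $\mathcal K$. In block $b$:

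1. Obtain $K_b$ from the outer instance, and compute an $\eta$-menu for $K_b$.
2. Start a fresh inner instance of online gradient ascent on $\prod_\alpha\mathcal D_\alpha$.
3. In each round $t$, balance the inner iterate by a distribution $p_t$ as in Lemma 4.4, and play $\mu_t=\sum_\alpha p_{t,\alpha}\nu_\alpha$. After seeing $u_t$, give the inner instance the reward $w\mapsto\sum_\alpha p_{t,\alpha}\langle u_t,w_\alpha\rangle$.
4. At the end of the block, set $G_\alpha=\sum_{t\text{ in block }b}p_{t,\alpha}u_t$. Give the outer instance the reward $\ell_b$ from Lemma 4.5.

**Theorem 6.1.** *With suitable parameters, Algorithm 1 has average $\Phi^{m,I}$-regret at most $\epsilon$ after $T=d^{O(r+1)}\mathrm{poly}(k)/\epsilon^4$ rounds, on every utility sequence. Its running time is $d^{O(r+1)}\mathrm{poly}(k,1/\epsilon)$.*

*Proof.* The inner domain has diameter at most $2\sqrt{dS}$, and the inner gradients have norm at most $\sqrt d$. By balancing, each inner iterate earns at most $\eta$. The menu regret of block $b$ therefore satisfies
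$$\Gamma_b\le2d\sqrt{S\tau}+\eta\tau .$$

The outer domain has diameter $2R\sqrt k$, and $\|\nabla\ell_b\|\le2Rd\tau$. For any $\phi\in\Phi^{m,I}$ with matrix $K$, Lemma 4.5 bounds the regret against $\phi$ by
$$\sum_b\big(\ell_b(K)+\Gamma_b\big)\le\sum_b\big(\ell_b(K)-\ell_b(K_b)\big)+2\sum_b\Gamma_b\le4R^2d\tau\sqrt{kN}+2\sum_b\Gamma_b .$$
Dividing by $T=N\tau$ gives average regret at most
$$4R^2d\sqrt{k/N}+4d\sqrt{S/\tau}+2\eta.$$
Take $N=\lceil144R^4d^2k/\epsilon^2\rceil$, $\tau=\lceil144d^2S/\epsilon^2\rceil$, and $\eta=\epsilon/6$. ∎

Theorems 5.1 and 6.1, applied to Proposition 3.4, prove Theorem 1.1. To add another class of deviations, append its features to $m_0$ and increase $R$ accordingly. Applied to Proposition 3.3, the same theorems prove the upper bounds in Theorem 1.3.

## 7 Lower bounds

Learners in this section may be randomized and computationally unbounded.

### 7.1 Swap regret on the hypercube

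We need a lower bound whose strategy set is the hypercube itself.

**Lemma 7.1.** *There is an absolute constant $C$ such that the following holds for all integers $L\ge2$, $r\ge CL^6$, and $T\le2^L$. There is a distribution over sequences $\tilde u_1,\dots,\tilde u_T$ with $\|\tilde u_t\|_1\le1$ against which every learner on $\{\pm1\}^r$ has expected swap regret at least $T/(10L^2)$.*

*Proof.* Number the leaves of a complete binary tree of depth $L$ from left to right, starting at $1$. Give each non-root node $v$ an independent standard Gaussian vector $\xi_v\in\mathbb R^r$, and let $f(v)$ be its first leaf. Let $U_t$ be the sum of the $L$ vectors on the path to leaf $t$. Set
$$\tilde u_t=U_t/\max\{r\sqrt L,\ \|U_t\|_1\}.$$

*Concentration.* Put $c_0=\sqrt{2/\pi}$ and
$$\Xi=\sup_{\|w\|_1\le L}\Big|\frac1r\Big\|\sum_vw_v\xi_v\Big\|_1-c_0\|w\|\Big|.$$
Symmetrization and Rademacher contraction [24] each cost a factor of two, and give
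$$\mathbb E\,\Xi\le4L\,\mathbb E\max_v\Big|\frac1r\sum_{j=1}^r\xi_{v,j}\Big|\le4L\sqrt{2\ln(2^{L+2})/r}.$$
For large $C$, with probability at least $3/4$ we therefore have
$$\Xi\le L^{-3/2}/20.\tag{3}$$
On this event, $\|U_t\|_1\le r(c_0\sqrt L+\Xi)\le r\sqrt L$ for all $t$.

*The learner cannot anticipate a node.* Put $\theta=L^{-5/2}/20$. For a vertex $x$, let $b(x)$ be the largest $f(v)$ such that $|\langle\xi_v,x\rangle|>\theta r$. Set $b(x)=0$ if there is no such node. Call the mass $\mu_t(x)$ *early* if $t\le b(x)$, and *late* otherwise.

The distribution $\mu_t$ is independent of all $\xi_v$ with $f(v)\ge t$. By a union bound, the expected early mass in each round is at most $2^{L+2}e^{-\theta^2r/2}$. For large $C$, with probability at least $3/4$,
$$\text{the total early mass is at most }T/(100L^2).\tag{4}$$
From now on assume (3) and (4), which hold together with probability at least $1/2$.

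*Late mass incurs regret.* Fix $x$ with positive late mass. Let $w_v$ be the fraction of that mass on the leaves below $v$. The weights at each level sum to $1$, so $\|w\|_1=L$ and $\|w\|^2\le L$.

Split $w=w^{\rm old}+w^{\rm new}$, where the new nodes are those with $f(v)>b(x)$. The leaves after $b(x)$ are partitioned by the subtrees of at most $L$ new nodes. The weights of these nodes sum to $1$, so $\|w^{\rm new}\|^2\ge1/L$. Consequently,
$$\|w\|-\|w^{\rm old}\|=\frac{\|w^{\rm new}\|^2}{\|w\|+\|w^{\rm old}\|}\ge\frac1{2L^{3/2}}.$$

The average of $U_t$ under the late mass of $x$ is $\bar U=\sum_vw_v\xi_v$. The definitions of $\Xi$ and $b(x)$ give
$$\|\bar U\|_1\ge r(c_0\|w\|-\Xi),\qquad \langle\bar U,x\rangle\le r(c_0\|w^{\rm old}\|+\Xi)+\theta rL.$$
Hence
$$\|\bar U\|_1-\langle\bar U,x\rangle\ge(c_0/2-3/20)\,rL^{-3/2}\ge0.24\,rL^{-3/2}.$$

Consider the deviation that sends each such $x$ to $\operatorname{sign}(\bar U)$ and fixes all other vertices. Against the sequence $(U_t)$, it gains at least $0.24\,rL^{-3/2}$ per unit of late mass. It loses at most $2r\sqrt L$ per unit of early mass. By (4), its total gain is at least $rTL^{-3/2}/5$.

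After division by $r\sqrt L$, swap regret is at least $T/(5L^2)$ with probability at least $1/2$. It is always nonnegative, so the lemma follows. ∎

### 7.2 Confining the learner to a face

Let $F$ be a face of a capped cube $\mathcal X$ that is also a face of $\operatorname{conv}Q$, with free coordinates $J$. We say that $F$ is *unrestricted* for $\Phi$ if two conditions hold.

- Some $y^0\in[-1,1]^d$ that vanishes on $J$ exposes $F$, and every vertex outside $F$ is suboptimal for $y^0$ by at least $\rho$.
- Every self-map of the vertices of $F$ extends to some $\phi\in\Phi$ that never changes a coordinate outside $J$.

**Lemma 7.2.** *Suppose that $\Phi$ contains all constant maps and has an unrestricted face of dimension at least $CL^6$, where $L\ge2$. For every $T\le2^L$, an oblivious adversary forces expected $\Phi$-regret at least $\rho^3T/(3200L^4)$.*

*Proof.* Put $\gamma=\rho^2/(80L^2)$. Use the utilities $u_t=y^0+\gamma\tilde u_t$, with the sequence from Lemma 7.1 placed on $J$. Let $\mathrm{Reg}$ be the $\Phi$-regret, and let $W$ be the total mass played outside $F$.

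The constant deviation to the center of $F$ shows that
$$\mathrm{Reg}\ge\rho W-\gamma T.\tag{5}$$

Define a learner on $\{\pm1\}^J$ that plays $x_J/\rho$ when $x\in F$, and a fixed vertex otherwise. Let $\mathrm{SR}$ be its swap regret against $(\tilde u_t)$. Its best deviation may be taken to map vertices to vertices, so it extends to a member of $\Phi$. That member gives
$$\mathrm{Reg}\ge\gamma\rho(\mathrm{SR}-2W)-2\gamma W\ge\gamma\rho\,\mathrm{SR}-4\gamma W.$$
Substitute the bound on $W$ from (5), take expectations, and apply Lemma 7.1:
$$(1+4\gamma/\rho)\,\mathbb E\,\mathrm{Reg}\ge\gamma T\Big(\frac{\rho}{10L^2}-\frac{4\gamma}{\rho}\Big)=\frac{\rho^3T}{1600L^4}.$$
Since $4\gamma/\rho\le1$, the lemma follows. ∎

**Corollary 7.3.** *On the hypercube, with $k\le\mathrm{poly}(d)$, a family of sets $\Phi^{m,I}$ is learnable in a number of rounds quasi-polynomial in $d/\epsilon$ if and only if $r(I)\le\mathrm{polylog}(d)$.*

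*Proof.* Sufficiency is Theorem 6.1. For necessity, note that a face whose vertices lie in $I$ is unrestricted. Take $y^0$ to be the vector of its fixed signs, and extend each self-map by the identity. Now apply Lemma 7.2 with $L=\lfloor(r(I)/C)^{1/6}\rfloor$. ∎

The same argument proves the lower bound in Theorem 1.3. On $\mathcal X_q$, the indicator of $q+1$ coordinates exposes a face of dimension $d-q-1$. Its value is $1+1/q$ on that face and at most $1$ at every other vertex. Thus the face is unrestricted, and Lemma 7.2 applies with $\rho=1/q$.

### 7.3 Putting everything together

It remains to find an unrestricted face for an arbitrary feature map, using only its dimension.

**Lemma 7.4.** *Let $\mathcal H$ be a linear space of real functions on $\{\pm1\}^d$ of codimension at most $\delta2^d$. Let $r\le d$ be a nonnegative integer with $\delta2^r\le1/2$. There is an $r$-dimensional face, with vertex set $F$, such that every $g:F\to[-1,1]$ extends to some $h\in\mathcal H$ with $\|h\|_\infty\le1$.*

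*Proof.* By Auerbach's lemma, $\mathcal H^\perp$ has a basis $w_1,\dots,w_M$ with $\|w_i\|_1=1$ such that every $w=\sum_ia_iw_i$ satisfies $|a_i|\le\|w\|_1$ for all $i$. Here $M\le\delta2^d$.

Partition the vertices into $2^{d-r}$ parallel faces. By averaging, one of them satisfies
$$\sum_i\|(w_i)_F\|_1\le M2^{r-d}\le1/2.$$
Every $w\in\mathcal H^\perp$ then has $\|w_F\|_1\le\|w\|_1/2$, that is, $\|w_F\|_1\le\|w_{F^c}\|_1$.

It follows that $w_{F^c}\mapsto-\langle g,w_F\rangle$ is a well-defined linear functional of norm at most $1$ on a subspace of $\ell_1(F^c)$. By the Hahn–Banach theorem, it is represented by some $g':F^c\to[-1,1]$. The function $h=(g,g')$ is orthogonal to $\mathcal H^\perp$, so it belongs to $\mathcal H$. ∎

*Proof of Theorem 1.2.* Let $\mathcal H$ be the span of the features and the constant function. On the hypercube, $\Phi^m$ consists of all maps whose coordinates belong to $\mathcal H$ and are bounded by $1$ in absolute value. Its dimension is therefore $d\dim\mathcal H$, and $\mathcal H$ has codimension at most $\delta2^d$.

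Apply Lemma 7.4 with $r=\lfloor\log_2(1/(2\delta))\rfloor$. Given a self-map of the vertices of the resulting face, extend each free coordinate by that lemma. In every other coordinate $j$, use the function $x\mapsto x_j$, which lies in $\mathcal H$ because $\Phi^m$ contains the identity.

The face is thus unrestricted for $\Phi^m$. For a small enough constant $c$, the hypothesis on $L$ gives $r\ge CL^6$. Lemma 7.2 with $\rho=1$ completes the proof. ∎

## 8 Conclusions and open problems

Efficient learning and high-precision computation extend from polynomial dimension to feature maps that span almost all deviations. On the hypercube, dimension alone rules out quasi-polynomial learning only once the missing fraction of dimensions falls below $2^{-\mathrm{polylog}(d)}$. For the sets $\Phi^{m,I}$, the largest face inside $I$ determines whether such learning is possible.

Several gaps remain. Our bounds match at the quasi-polynomial scale, and we do not know whether $\delta=1/\mathrm{poly}(d)$ is attainable in polynomial time. Our learner needs $\epsilon^{-4}$ rounds, compared with $\epsilon^{-2}$ in [1]. Our lower bounds concern learning only, and a computational analogue of Theorem 1.2 is open. Finally, it would be useful to know whether small menus exist for general extensive-form strategy sets.

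## Appendix A: Proof of Lemma 2.1

Run the central-cut ellipsoid method from a ball containing $[-R_0,R_0]^M$. If the center $y$ lies outside $\mathcal Y$, cut with a separating halfspace. Otherwise obtain $\ell$ from the oracle. If $\ell$ is constant, return it. If not, keep the halfspace $\{y':\ell(y')\ge\ell(y)\}$.

Put $\lambda=\min\{1,\eta/(2BR_0\sqrt M)\}$, and stop when the ellipsoid has smaller volume than a ball of radius $\lambda r_0$. The number of steps is within the stated bound. Let $\mathcal Y'\supseteq\mathcal Y$ be the intersection of $[-R_0,R_0]^M$ with all the separating halfspaces.

Suppose some $y^*\in\mathcal Y'$ satisfies $\ell(y^*)>2\eta$ for every returned $\ell$. The set $(1-\lambda)y^*+\lambda\mathcal Y$ lies in $\mathcal Y'$, and every returned $\ell$ exceeds $\eta$ on it. It therefore survives all cuts. But it contains a ball of radius $\lambda r_0$, which contradicts the stopping rule.

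Hence $\max_{y\in\mathcal Y'}\min_\ell\ell(y)\le2\eta$. The dual of this explicit linear program gives the required convex combination. ∎
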